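# Condensing the Filter Tree: A Tight Trade-off between Examples and Cost Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive multi-label classification (CSMLC) asks for one training algorithm that serves every evaluation criterion. The Filter Tree is such an algorithm, but it has $2^K-1$ nodes for $K$ labels. Its condensed versions share one linear classifier per layer and train on a few key nodes. We determine how far condensation can go in the favorable case where the shared linear models express the ideal signed weight of every node exactly. With $D$ features and $N$ examples, the number $Q$ of cost evaluations needed for small constant regret satisfies

$$\log Q=\Theta\Big(\frac{K\log D}{\log N}+\sqrt{K\log D}\Big)$$

in the worst case over feature maps, for $\mathrm{poly}(K)\le D\le 2^K$ and $N\ge \mathrm{poly}(D)$. For polynomial $D$, polynomially many examples are therefore statistically sufficient, yet any algorithm limited to them needs $2^{\Omega(K)}$ evaluations. More data lowers the exponent. For the plain features used in practice, we prove $\log Q=\Omega(K/\log N+\sqrt K)$. Under the randomized exponential time hypothesis, the trade-off also limits the running time of algorithms that can read the code of the criterion.

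## 1. Introduction

Applications of multi-label classification judge predictions by many different criteria, and it is laborious to design a new method for each. Li & Lin (2014) therefore asked for a general algorithm, which receives the criterion as a cost function and needs no hand-made inference rule.

Their proposal, the condensed filter tree (CFT), places the $2^K$ label vectors at the leaves of a Filter Tree (Beygelzimer et al., 2009). All nodes of a layer share one classifier, and each example is used on only a few paths. The remaining nodes are expected to be handled by generalization through the shared classifiers. CFT performs well in experiments, and its regret is controlled by the $K$ nodes on the path to the best prediction. That path is unknown during training, however, so the analysis does not say how many nodes must be examined.

In this paper, we answer that question. We grant that sharing loses nothing: the linear model of each layer can reproduce the ideal decision and its importance at every node. We then count two resources that are separate in CSMLC, the training examples and the evaluations of the cost function. The required number of evaluations turns out to be governed by the number of examples.

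We first give an algorithm, the blocked filter tree, which makes at most $2^B$ evaluations on each of $D^{O(K/B)}$ examples, for any block length $B$. We then prove that no algorithm improves on the resulting trade-off, up to constants in the exponent.

The main construction concerns the model that Li & Lin actually train, a linear classifier on the instance and the previous labels. Here a lower bound has no freedom to design the features. We show that polynomially many examples still force $2^{\Omega(K/\log K)}$ evaluations. Hence no rule for selecting key nodes makes a general CSMLC algorithm both polynomial and correct, even when its model is exact. Finally, we show that near-ties are responsible: when they are rare, uniformly sampled nodes suffice.

## 2. Problem Setup

Examples $(\mathbf x,\mathbf y)$, with $\mathbf y\in\{0,1\}^K$, are drawn independently from an unknown distribution $\mathcal P$. A criterion is a function $C\colon\{0,1\}^K\times\{0,1\}^K\to[0,1]$ with $C(\mathbf y,\mathbf y)=0$. Write $\bar C(\mathbf x,\mathbf z)=\mathbb E[C(\mathbf y,\mathbf z)\mid\mathbf x]$. The regret of a predictor $h$ is

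$$rg(h)=\mathbb E\big[\bar C(\mathbf x,h(\mathbf x))-\min_{\mathbf z}\bar C(\mathbf x,\mathbf z)\big].$$

An *$(N,Q)$-algorithm* draws at most $N$ examples and evaluates $C$ on at most $Q$ adaptively chosen pairs. It may be randomized, perform unlimited computation, and return any predictor. Evaluations made to compute a prediction count toward $Q$. The algorithm *succeeds* on $(\mathcal P,C)$ if its expected regret is at most $1/100$. Logarithms are binary, $[a]_+=\max(a,0)$, and $[\![\cdot]\!]$ is the indicator.

Existing CSMLC methods do not settle the size of $Q$. The probabilistic classifier chain (PCC) needs an inference rule for each criterion (Dembczyński et al., 2010). For the Accuracy score, exact inference is NP-hard (Chierichetti et al., 2010), and exactly calibrated convex surrogates need exponential dimension (Zhang, 2026). Learning to search gives guarantees relative to a reference policy and to one-step deviations (Chang et al., 2015). The full Filter Tree evaluates all $2^K$ costs of each example. The uniform filter tree (UFT) with $M$ nodes per layer makes $O(NKM)$ evaluations, and CFT with $M$ iterations makes $O(NKM^2)$.

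The closest results concern planning over $K$ steps when the optimal *value* function is linear. Weisz et al. (2022) prove exponential query lower bounds with polynomially many actions, and polynomial upper bounds for deterministic problems with a fixed number of actions. Kane et al. (2023) give an $\exp(\tilde O(\sqrt K))$-time algorithm and a nearly matching conditional lower bound in quasi-polynomial dimension. We borrow from these works the plan of hiding a word behind rounds that shrink the observable signal. Our tree has two actions, and only *differences* of values are linear. Moreover, each planning query returns a fresh random reward, so those results have a single resource where we have two.

Trade-offs between data and computation were established for specially designed concept classes by Decatur et al. (1999), and from NP-hardness by Blanc et al. (2025). Our use of rare examples that carry a secret comes from that literature.

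The approaches are summarized below.

| Approach | What is known |
|---|---|
| PCC | efficient for criteria with an inference rule |
| Filter Tree | any criterion, $2^K$ evaluations per example |
| UFT, CFT | any criterion, no bound on the required $M$ |
| Linear planning | linear values, no separation of data from queries |
| This paper | any criterion, matching bounds on $\log Q$ as a function of $N$ |

## 3. Tree Model with Shared Classifiers

**Signed Weights.** A node on layer $k$ is a prefix $\mathbf t\in\{0,1\}^{k-1}$, with children $\mathbf t0$ and $\mathbf t1$. Let $V(\mathbf x,\mathbf t)$ be the minimum of $\bar C(\mathbf x,\cdot)$ over the leaves below $\mathbf t$. The *signed weight* of the node is

$$a_k(\mathbf x,\mathbf t)=V(\mathbf x,\mathbf t0)-V(\mathbf x,\mathbf t1)\in[-1,1].$$

This is the expected cost difference that the Filter Tree sees at $\mathbf t$ when all lower nodes decide optimally. Its sign is the ideal decision, and its magnitude is the price of the other decision. Thus decision $z\in\{0,1\}$ loses

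$$\psi(a,z)=[a]_+-za\in[0,|a|].$$

The following identity is standard in the study of treatment regimes (Murphy, 2003).

**Lemma 1.** *For a node $\mathbf t$ on layer $k$ and a leaf $\mathbf z$ below it,*

$$\bar C(\mathbf x,\mathbf z)-V(\mathbf x,\mathbf t)=\sum_{j\ge k}\psi\big(a_j(\mathbf x,\mathbf z_{<j}),z_j\big).$$

*Conversely, if $\bar C(\mathbf z)=c+\sum_j\psi(\alpha_j(\mathbf z_{<j}),z_j)$ for arbitrary functions $\alpha_j$, then $\min\bar C=c$ and $a_j=\alpha_j$.*

*Proof.* The value of a node is the smaller value of its children, so $V(\mathbf x,\mathbf tz)-V(\mathbf x,\mathbf t)=\psi(a_k(\mathbf x,\mathbf t),z)$. Sum this along the path. For the converse, each term is nonnegative and can be made zero by its own label. Hence $V(\mathbf t)$ is $c$ plus the terms already fixed by $\mathbf t$. Finally, $\psi(\alpha,0)-\psi(\alpha,1)=\alpha$. □

**Exact Sharing.** Fix known feature maps $\phi_k(\mathbf x,\mathbf t)\in\mathbb R^D$. A *chain* consists of the classifiers $h_k(\mathbf x,\mathbf t)=[\![\langle\mathbf w_k,\phi_k(\mathbf x,\mathbf t)\rangle>0]\!]$, applied from the root to a leaf. The *plain features* are $\phi_k=(1,\mathbf x,\mathbf t)$, padded with zeros. They have $D=d+K$ when $\mathbf x\in\mathbb R^d$.

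We call $(\mathcal P,C)$ *well specified* if there are vectors $\mathbf w_k^*$ with

$$a_k(\mathbf x,\mathbf t)=\langle\mathbf w^*_k,\phi_k(\mathbf x,\mathbf t)\rangle$$

for all $k$, all $\mathbf t$ and almost all $\mathbf x$. Matching only the signs would be too weak to permit any condensation. If one hidden leaf is cheap and all others tie, constant classifiers are optimal at every node, but finding the leaf requires exhaustive search.

**The Trade-off.** Let $Q_\phi(N)$ be the least $Q$ for which some $(N,Q)$-algorithm succeeds on all problems that are well specified for $\phi$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for all large $K$. All implied constants are absolute.*

*(a) For every feature map with $K\le D\le2^K$ and every $N\ge D^{c_0}$,*

$$\log Q_\phi(N)=O\Big(\frac{K\log D}{\log N}+\sqrt{K\log D}\Big).$$

*(b) For $K^{50}\le D\le 2^K$, there is a feature map of dimension $D$ such that, for every $N\ge D$,*

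$$\log Q_\phi(N)=\Omega\Big(\frac{K\log D}{\log N}+\sqrt{K\log D}\Big).$$

*(c) For the plain features and every $N\ge2$,*

$$\log Q_\phi(N)=\Omega\Big(\frac{K}{\log N}+\sqrt K\Big).$$

*The lower bounds hold even when $\mathbf x$ is constant.*

In particular, with polynomially many examples, UFT and CFT need $M=2^{\Omega(K/\log K)}$, whichever binary learner they use. Section 4 proves (a), and Section 5 proves (b) and (c).

## 4. Training of Tree Model

**Key Nodes.** For each $k$ and $\mathbf x$, there are nodes $\mathbf t_1(\mathbf x),\dots,\mathbf t_D(\mathbf x)$ on layer $k$ such that every $\phi_k(\mathbf x,\mathbf t)$ is a combination of their features with coefficients in $[-1,1]$. To see this, choose among the feature vectors a basis of their span with maximum volume, apply Cramer's rule, and repeat nodes to fill the list. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). For the plain features, the $k$ nodes $1^j0^{k-1-j}$ already have this property.

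**Blocked Filter Tree (BFT).** Accurate weights at the key nodes determine a whole layer. The extrapolation can multiply errors by $D$, however, and those errors then bias the layers above. BFT pays this factor once per block of $B$ layers, by searching exhaustively inside each block. Training in blocks is also used for policy search by G. Li (2026). We fit the weights by a minimum-distance estimator in the style of Yatracos (1985), which tolerates bias that is small in mean absolute value.

Below, $\mathbb E_m$ is a sample mean, and $\operatorname{sgn}u$ is $1$ for $u>0$ and $-1$ otherwise.

> **Algorithm 1** Blocked Filter Tree
>
> Split the layers into $\lceil K/B\rceil$ consecutive blocks of at most $B$ layers. For $k=K,\dots,1$, let $l$ be the last layer in the block of $k$, and do the following.
>
> 1. For each $j\le D$ and $i\in\{0,1\}$, draw $m$ new examples. For each example, evaluate the cost of every leaf reached by starting at $\mathbf t_j(\mathbf x)i$, deciding freely on layers $k+1,\dots,l$, and then following $h_{l+1},\dots,h_K$. Choose a temporary chain for layers $k+1,\dots,l$ with least empirical cost. Call the resulting leaf $\mathbf z_{j,i}(\mathbf x)$.
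> 2. Draw $m$ new examples, each with a uniform index $j\le D$. Record $\phi=\phi_k(\mathbf x,\mathbf t_j(\mathbf x))$ and $Y=C(\mathbf y,\mathbf z_{j,0}(\mathbf x))-C(\mathbf y,\mathbf z_{j,1}(\mathbf x))$.
> 3. Define $h_k$ by a vector $\hat{\mathbf w}_k$ that minimizes
> $$\operatorname{dist}(\mathbf w)=\max_{\mathbf v}\big|\mathbb E_m\big[\operatorname{sgn}\langle\mathbf v,\phi\rangle\,(Y-\langle\mathbf w,\phi\rangle)\big]\big|.$$

**Theorem 2.** *Let $2\le K\le D$, $1\le B\le K$ and $0<\epsilon<1$. On every well-specified problem, BFT reaches expected regret at most $\epsilon$ with $D^{O(K/B)}\epsilon^{-2}\log(2/\epsilon)$ examples and at most $2^B$ cost evaluations per example.*

The proof is in Appendix A. For $\epsilon=1/100$, write the number of examples as at most $D^{c_0K/B}$ and take

$$B=\Big\lceil\max\Big\{\frac{c_0K\log D}{\log N},\ \sqrt{K\log D}\Big\}\Big\rceil\le K .$$

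BFT then uses at most $\min\{N,2^{c_0\sqrt{K\log D}}\}$ examples. Multiplying by $2^B$ proves Theorem 1(a).

Theorem 2 counts evaluations, and the optimizations in Steps 1 and 3 may be slow. For plain features and constant $\mathbf x$, the running time is also within a factor $\mathrm{poly}(K)$ of the number of evaluations. In that case, Step 1 picks the cheapest continuation. Step 3 interpolates the sample means at the key nodes, whose features are linearly independent.

**Uniform Filter Tree.** Blocks are unnecessary when near-ties are rare. Consider UFT with least squares. On each layer, from the bottom up, it draws new examples with uniform nodes $\mathbf t$. It follows the trained lower layers from $\mathbf t0$ and $\mathbf t1$, and regresses the cost difference on $\phi_k(\mathbf x,\mathbf t)$. Let $\Sigma_k=\mathbb E[\phi_k\phi_k^\top]$, with pseudo-inverse $\Sigma_k^+$.

**Proposition 1.** *Let the problem be well specified, with $\phi_k^\top\Sigma_k^+\phi_k\le L$ almost surely. Suppose that, on every layer, the ideal paths from $\mathbf t0$ and $\mathbf t1$ meet a node with $|a|\le\tau$ with probability at most $1/(4KL)$. Then UFT with least squares reaches expected regret $\epsilon$ with $\mathrm{poly}(K,L,1/\tau,1/\epsilon)$ examples and two evaluations per example.*

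This is a margin argument of a familiar kind (Audibert & Tsybakov, 2007), given in Appendix B.

## 5. Limits of Condensation

Throughout this section, $\mathbf x$ is constant and is omitted.

### 5.1. From Hidden Words to Hard Criteria

For $\mathbf b\in\{0,1\}^n$, let $\mathcal Y_{\mathbf b}$ be the set of label vectors that begin with $\mathbf b$ or with its complement. Put $c_1=2^{-13}$.

An *$(n,\delta)$-family* for $\phi$ consists of functions $G_{\mathbf b}\colon\{0,1\}^K\to[0,1]$, sets $\mathcal S_{\mathbf b}\supseteq\mathcal Y_{\mathbf b}$ of *revealing* leaves, and one function $G^\circ$ that does not depend on $\mathbf b$. They must satisfy three conditions.

- **(F1)** $G_{\mathbf b}(\mathbf z)=\sum_k\psi(\alpha_k(\mathbf z_{<k}),z_k)$, where each $\alpha_k$ is linear in $\phi_k$.
- **(F2)** For each fixed $\mathbf z$ and uniform $\mathbf b$, $\Pr[\mathbf z\in\mathcal S_{\mathbf b}]\le K2^{-c_1n}$.
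- **(F3)** If $\mathbf z\notin\mathcal S_{\mathbf b}$, then $G_{\mathbf b}(\mathbf z)\ge0.03$ and $|G_{\mathbf b}(\mathbf z)-G^\circ(\mathbf z)|\le\delta/4$.

Clipping $G^\circ$ to $[0,1]$ preserves (F3), so we assume that this has been done.

**Lemma 2.** *Let $K\ge4$. If $\phi$ has an $(n,\delta)$-family with $\delta\le\max\{1/(16N),2^{-n}\}$, then $2Q_\phi(N)+1\ge2^{c_1n}/(6K)$.*

*Proof.* Put $p=1/(16N)$. Let $\mathcal P_{\mathbf b}$ draw $\mathbf y$ uniformly from $\{0,1\}^K$ with probability $1-p$, and uniformly from $\mathcal Y_{\mathbf b}$ otherwise. Then $\mathcal P_{\mathbf b}(\mathcal Y_{\mathbf b})\ge\max\{p,2^{-n}\}\ge\delta$. Every single vector has mass at most $1/8$, and every vector outside $\mathcal Y_{\mathbf b}$ has mass $\pi=(1-p)2^{-K}$.

Let $T_{\mathbf b}=\frac14+\frac12G_{\mathbf b}$ and $T^\circ=\frac14+\frac12G^\circ$. Set $C_{\mathbf b}(\mathbf y,\mathbf y)=0$, and for $\mathbf y\ne\mathbf z$ set

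$$C_{\mathbf b}(\mathbf y,\mathbf z)=\begin{cases}\dfrac{T_{\mathbf b}(\mathbf z)}{1-\mathcal P_{\mathbf b}(\mathbf z)}&\text{if }\mathbf z\in\mathcal S_{\mathbf b},\\[3mm]\dfrac{T^\circ(\mathbf z)}{1-\pi}+[\![\mathbf y\in\mathcal Y_{\mathbf b}]\!]\,\dfrac{T_{\mathbf b}(\mathbf z)-T^\circ(\mathbf z)}{\mathcal P_{\mathbf b}(\mathcal Y_{\mathbf b})}&\text{otherwise.}\end{cases}$$

The leading terms lie in $[1/4,6/7]$, and the correction has magnitude at most $1/8$. Thus $C_{\mathbf b}$ is a criterion. In both cases $\bar C(\mathbf z)=T_{\mathbf b}(\mathbf z)$ exactly, where the second case uses $\mathbf z\notin\mathcal Y_{\mathbf b}$. By Lemma 1 and (F1), the problem is well specified, with optimal cost $1/4$. By (F3), every leaf outside $\mathcal S_{\mathbf b}$ has regret at least $0.015$.

Given an $(N,Q)$-algorithm, define its *null run* by supplying uniform examples and answering its evaluations with

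$$C^\circ(\mathbf y,\mathbf z)=[\![\mathbf y\ne\mathbf z]\!]\,T^\circ(\mathbf z)/(1-\pi).$$

This run is independent of $\mathbf b$. Its evaluations and its output involve at most $2Q+1$ label vectors.

Choose $\mathbf b$ uniformly. Couple the real run to the null run so that they use the same internal randomness and, with probability at least $1-Np=15/16$, the same examples. If the examples agree and none of the $2Q+1$ vectors is revealing, the two runs coincide. By (F2), the real output is therefore non-revealing with probability at least

$$15/16-(2Q+1)K2^{-c_1n}.$$

If $2Q+1<2^{c_1n}/(6K)$, this exceeds $3/4$. The expected regret then exceeds $0.015\cdot3/4>1/100$. □

### 5.2. Plain Features

We need affine weights whose total loss hardly depends on $\mathbf b$ at most leaves. The construction proceeds in rounds. Each round cancels the dependence left by its predecessor and leaves half as much.

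A round first charges a concave quadratic in the number of wrong guesses about $\mathbf b$. The quadratic is steep near the correct guess, which lets it absorb the old dependence, and nearly flat at an uninformed guess. The next layers cancel its curvature on the flat part. The last layers turn the small remainder back into an affine function.

**Lemma 3.** *If $n\ge64$, $R\ge1$ and $5nR\le K$, then the plain features have an $(n,2^{-R})$-family.*

*Proof.* Put

$$\sigma=\lfloor n/64\rfloor,\quad\bar e=n+2\sigma,\quad J=4\sigma,\quad\gamma=2/n,\quad\lambda=2\gamma J\le\tfrac14 .$$

Extend $\mathbf b$ by $b_{n+j}=b_j$.

**One round.** The input to a round is a list $\ell_1,\dots,\ell_n$ of affine functions of earlier labels. They do not depend on $\mathbf b$, and $|\ell_j|\le1$ everywhere. Let $\ell_j=0$ for $j>n$. The round has three groups of layers, $4n+J\le5n$ in total.

1. The *guess layers* have labels $u_1,\dots,u_{2n}$. With $e_j=\sum_{i\le j}[\![u_i\ne b_i]\!]$, the weight of layer $u_j$ is
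$$(2b_j-1)\,\gamma(\bar e-e_{j-1})+\ell_j.$$
2. The *count layers* have labels $s_0,\dots,s_{J-1}$. With $r=\bar e-e_{2n}$, the weight of layer $s_i$ is $\gamma(r-i)$.
3. The *product layers* have labels $v_1,\dots,v_{2n}$. With $g=\sum_is_i$, the weight of layer $v_j$ is
$$2\gamma g-\lambda(1-u_j)-\lambda(1-b_j).$$

Since $[\![u_i\ne b_i]\!]=u_i+b_i-2u_ib_i$, every weight is affine in the preceding labels for fixed $\mathbf b$. The output of the round is

$$\ell'_j=2\lambda(v_j+v_{n+j})-4\gamma g\qquad(j\le n).$$

These functions are affine and do not depend on $\mathbf b$. They lie in $[-2\lambda,4\lambda]\subseteq[-1,1]$, so they form a valid input to the next round.

**The loss of a typical round.** Call the round *typical* if each half of $\mathbf u$ has Hamming distance between $n/2-\sigma$ and $n/2+\sigma$ from $\mathbf b$. Write $\equiv$ for equality up to an added function of the labels that does not depend on $\mathbf b$. We claim that the sum of $\psi$ over a typical round satisfies

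$$\sum\psi\ \equiv\ \sum_{j\le n}b_j\big(\ell_j-\tfrac12\ell_j'\big).\tag{1}$$

For $j\le n$, typicality gives $e_{j-1}\le n/2+\sigma$, so $\gamma(\bar e-e_{j-1})\ge1\ge|\ell_j|$. For $j>n$, it gives $e_{j-1}\le\bar e$. In both cases the guess weight $\alpha$ satisfies $[\alpha]_+=b_j\alpha$. Its loss is

$$(b_j-u_j)\alpha=[\![u_j\ne b_j]\!]\,\gamma(\bar e-e_{j-1})+(b_j-u_j)\ell_j .$$

The successive wrong guesses contribute $\gamma\bar e,\gamma(\bar e-1),\dots,\gamma(r+1)$. Hence the guess layers lose

$$\gamma\binom{\bar e+1}2-\gamma\binom{r+1}2+\sum_{j\le n}(b_j-u_j)\ell_j\ \equiv\ -\gamma\binom{r+1}2+\sum_{j\le n}b_j\ell_j.\tag{2}$$

Typicality also gives $0\le r\le J$, and so $\sum_{i<J}[r-i]_+=\binom{r+1}2$. The count layers therefore lose

$$\gamma\binom{r+1}2-\gamma gr+\gamma\sum_iis_i\ \equiv\ \gamma\binom{r+1}2+\gamma g\sum_{j\le2n}b_j(1-2u_j).\tag{3}$$

Finally, $0\le2\gamma g\le\lambda$, so the positive part of the $j$-th product weight is $2\gamma g\,u_jb_j$. Up to $\equiv$, the product layers lose

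$$\sum_{j\le2n}\big(2\gamma g\,u_jb_j-\lambda b_jv_j\big).\tag{4}$$

Adding (2), (3) and (4) leaves $\sum_{j\le n}b_j\ell_j+\sum_{j\le2n}b_j(\gamma g-\lambda v_j)$, which is (1).

**All rounds.** Concatenate rounds $\rho=0,\dots,R-1$, starting from $\ell^{(0)}=0$. Multiply the weights of round $\rho$ by $2^{-\rho}/(16n)$, and give weight zero to unused layers. Let $G_{\mathbf b}$ be the total loss, so that (F1) holds.

Before scaling, the three kinds of weights have magnitude at most $49/16$, $33/16$ and $1/2$ on every leaf. A round thus loses at most

$$2n\cdot\tfrac{49}{16}+\tfrac n{16}\cdot\tfrac{33}{16}+n<8n,$$

and $0\le G_{\mathbf b}\le1$.

Let $\mathcal S_{\mathbf b}$ be the set of leaves with an atypical round. It contains $\mathcal Y_{\mathbf b}$. Since $\sigma\ge n/128$, Hoeffding's inequality gives

$$\Pr[\mathbf z\in\mathcal S_{\mathbf b}]\le4R\exp(-2\sigma^2/n)\le K2^{-c_1n},$$

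which is (F2).

Outside $\mathcal S_{\mathbf b}$, identity (1) telescopes to

$$G_{\mathbf b}=G^\circ-\frac{2^{-R}}{16n}\sum_{j\le n}b_j\ell^{(R)}_j$$

for a function $G^\circ$ that does not depend on $\mathbf b$. The last term has magnitude at most $2^{-R}/16$. Moreover, the first $n$ labels contain at least $31n/64$ wrong guesses, and each loses at least $1/(16n)$. Hence $G_{\mathbf b}\ge31/1024>0.03$, and (F3) holds. □

*Proof of Theorem 1(c).* Take $R=\min\{\lceil\log(16N)\rceil,\lceil\sqrt K\rceil\}$ and $n=\lfloor K/(5R)\rfloor$. Either $2^{-R}\le1/(16N)$ or $R\ge n$, so Lemmas 2 and 3 apply. The claim follows because $n=\Omega(K/\log N+\sqrt K)$. □

### 5.3. General Features

With richer features, a round can shrink the dependence on $\mathbf b$ by a power of $D$. Appendix C proves the following.

**Lemma 4.** *Let $n,R\ge1$ with $4nR\le K$, and let $q\ge2^{12}n^4$ be a power of two. Some feature map of dimension $q^9$ has an $(n,q^{-R/2})$-family.*

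*Proof of Theorem 1(b).* Let $q$ be the largest power of two with $q^{10}\le D$. For large $K$, we have $q\ge K^5/2\ge2^{12}K^4$. Concatenate the feature maps of Lemma 4 for all $R\le K/4$, each with $n=\lfloor K/(4R)\rfloor$. The dimension is at most $Kq^9\le D$, and we pad with zeros. Given $N\ge D$, use the family with

$$R=\min\Big\{\Big\lceil\frac{2\log(16N)}{\log q}\Big\rceil,\ \Big\lceil\sqrt{K/\log q}\,\Big\rceil\Big\}.$$

The first choice gives $q^{-R/2}\le1/(16N)$. The second gives $n\le(R\log q)/4$, and hence $q^{-R/2}\le2^{-n}$. Lemma 2 applies with $n=\Omega(K\log D/\log N+\sqrt{K\log D})$. □

### 5.4. Monotone Criteria and Known Criteria

Practical criteria are usually *monotone*: correcting a label lowers the cost. Monotonicity does not remove the obstacle. Let $\mathsf{Hamming}$ be the fraction of wrong labels, and replace $C_{\mathbf b}$ by

$$\tfrac12\mathsf{Hamming}+C_{\mathbf b}/(4K).$$

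Correcting any label now saves at least $1/(4K)$. Every label is a fair coin under $\mathcal P_{\mathbf b}$, so the Hamming term adds only a constant to $\bar C$. Both lower bounds therefore hold for strictly monotone criteria at regret $1/(400K)$.

One may also hope to inspect the criterion and derive a special inference rule. The next theorem, proved in Appendix D, rules this out under the randomized exponential time hypothesis (rETH). This hypothesis states that, for some $c>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{c\nu})$.

**Theorem 3.** *Assume rETH. Let $R(K)$ be a nondecreasing, polynomial-time computable integer function with $1\le R(K)\le\sqrt K$. Consider algorithms that receive a Boolean circuit of size $s$ for $C$ and at most $N=2^{R(K)}$ examples. No such algorithm with running time $2^{o(K/\log N)}\mathrm{poly}(s)$ succeeds on all problems that have constant $\mathbf x$ and are well specified for the plain features.*

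When $N\ge K^{c_0}$, BFT solves these same problems in time $2^{O(K\log K/\log N)}\mathrm{poly}(s)$.

## 6. Conclusion

We determined how many cost evaluations a general CSMLC algorithm needs when classifier sharing is exact. The exponent is inversely proportional to the logarithm of the sample size until it reaches $\sqrt{K\log D}$, after which more data does not help. A few key paths cannot suffice for all criteria, even for the plain linear chain. A guarantee for a method such as CFT must use more about the problem, for instance the rarity of near-ties.

The lower bounds are asymptotic and use constructed criteria, so they make no claim about a fixed criterion such as the F1 score. For the plain features, a factor of at most $\log D$ remains between the upper and lower exponents. We have also not shown that BFT can be run in comparable time when $\mathbf x$ is high-dimensional.

## A. Proof of Theorem 2

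We use a standard consequence of symmetrization and Massart's finite-class lemma. If a class of $[-2,2]$-valued functions has at most $(m+1)^{4KD}$ restrictions to any $m$ points, then

$$\mathbb E\sup_f|\mathbb E_mf-\mathbb Ef|\le\eta,\qquad\eta=O\big(\sqrt{KD\log m/m}\big).\tag{5}$$

By Sauer's lemma, applied one layer at a time, chains produce at most $(m+1)^{KD}$ patterns of decisions on $m$ examples with given starting nodes. So (5) applies to the costs in Step 1. It also applies to the functions $\operatorname{sgn}\langle\mathbf v,\phi\rangle(Y-a_k)$ and, for each fixed $s$, to the indicators of $|\langle\mathbf v,\phi\rangle|>s$.

Define

$$\Delta_k(\mathbf x)=\min\Big\{1,\ \max_{\mathbf t}|\langle\hat{\mathbf w}_k-\mathbf w_k^*,\phi_k(\mathbf x,\mathbf t)\rangle|\Big\}.$$

If $h_k$ decides wrongly at a node, then $|a_k|\le\Delta_k(\mathbf x)$ there. Following $h_k$ thus loses at most $\Delta_k(\mathbf x)$.

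Fix a layer $k$ in a block ending at $l$, and let $\Lambda=\sum_{k'>l}\mathbb E\Delta_{k'}$. Expectations include the training randomness.

**Step 1.** Let

$$X_{j,i}(\mathbf x)=\bar C(\mathbf x,\mathbf z_{j,i}(\mathbf x))-V(\mathbf x,\mathbf t_j(\mathbf x)i)\ge0.$$

One candidate for the temporary chain is $\mathbf w^*_{k+1},\dots,\mathbf w^*_l$. It loses nothing inside the block, so by Lemma 1 its expected excess is at most $\Lambda$. Empirical minimization and (5) give $\mathbb EX_{j,i}\le\Lambda+2\eta$.

**Step 2.** Given $\mathbf x$, $j$ and the earlier training, $Y-a_k(\mathbf x,\mathbf t_j(\mathbf x))$ has mean $X_{j,0}-X_{j,1}$. By (5),

$$\mathbb E\operatorname{dist}(\mathbf w_k^*)\le2(\Lambda+2\eta)+\eta.$$

**Step 3.** Use $\mathbf v=\hat{\mathbf w}_k-\mathbf w_k^*$ in the definition of $\operatorname{dist}$. This gives

$$\mathbb E_m|\langle\mathbf v,\phi\rangle|\le\operatorname{dist}(\hat{\mathbf w}_k)+\operatorname{dist}(\mathbf w_k^*)\le2\operatorname{dist}(\mathbf w_k^*).$$

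Since $\min\{1,|u|\}=\int_0^1[\![|u|>s]\!]\,ds$, another use of (5) shows that, for a new $\mathbf x$ and a uniform key node,

$$\mathbb E\min\{1,|\langle\mathbf v,\phi\rangle|\}\le4\Lambda+11\eta.$$

By the spanner property, $\Delta_k(\mathbf x)$ is at most the sum of these clipped errors over the $D$ key nodes. Hence $\mathbb E\Delta_k\le D(4\Lambda+11\eta)$.

Adding a block thus replaces $\Lambda$ by some $\Lambda'$ with $\Lambda'+\eta\le12KD(\Lambda+\eta)$. Initially $\Lambda=0$, so Lemma 1 yields

$$\mathbb E\,rg(h)\le\sum_k\mathbb E\Delta_k\le(12KD)^{\lceil K/B\rceil}\eta.$$

This is at most $\epsilon$ for $m=D^{O(K/B)}\epsilon^{-2}\log(2/\epsilon)$. BFT draws $K(2D+1)m$ examples and makes at most $2^B$ evaluations on each. □

## B. Proof of Proposition 1

Let $\delta=\min\{\tau,\epsilon/(2K)\}$. Suppose that all layers below $k$ estimate their weights within $\delta$, at every node and for almost every $\mathbf x$. Let $Y$ be the regression target on layer $k$.

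If neither ideal path meets a weight of magnitude at most $\tau$, the trained layers follow both paths, and $Y$ has conditional mean $a_k$. Otherwise, Lemma 1 bounds the bias by $K\delta$. The mean absolute bias is therefore at most $\delta/(4L)$.

Change coordinates on the range of $\Sigma_k$ so that $\Sigma_k=I$ and $\|\phi_k\|^2\le L$. Then $\|\mathbb E[\phi_k(Y-a_k)]\|\le\delta/(4\sqrt L)$. With $m$ examples, the empirical version of this vector has mean squared deviation at most $4L/m$. The empirical second-moment matrix has mean squared Frobenius deviation at most $L^2/m$.

For polynomial $m$, Markov's inequality now gives the following with probability at least $1-\epsilon/(2K)$: the empirical vector has norm at most $\delta/(2\sqrt L)$, and the empirical matrix is at least $I/2$. In that event $\|\hat{\mathbf w}_k-\mathbf w^*_k\|\le\delta/\sqrt L$, so layer $k$ also has error at most $\delta$. Induction and a union bound give expected regret at most $K\delta+\epsilon/2\le\epsilon$. □

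## C. Proof of Lemma 4

View a word $\mathbf e\in\{0,1\}^n$ as the polynomial $\sum_ie_iX^{i-1}$ over $\mathbb F_q$, and let $Z(\mathbf e)$ be its number of roots in $\mathbb F_q$. Then $Z(\mathbf 0)=q$, and $Z(\mathbf e)<n$ otherwise. Write $|\mathbf e|$ for the Hamming weight. Put

$$W(r)=r^3/q^2,\qquad\mu=W(2n),\qquad\beta_0=1/q^2,\qquad\beta_i=6i/q^2\quad(1\le i<2n).$$

We have $\sum_i\beta_i\le12n^2/q^2$. The identity $6\sum_{i=1}^ri(r-i)=r^3-r$ gives

$$\sum_{i<2n}\beta_i[r-i]_+=W(r)\qquad\text{for integers }0\le r\le2n.\tag{6}$$

**One round.** The input is a function $f\colon\{0,1\}^n\to[-\frac12,\frac12]$, determined by earlier labels and not by $\mathbf b$. The round begins with two guess words $\mathbf u,\mathbf u'\in\{0,1\}^n$. Define

$$r=Z(\mathbf u'\oplus\mathbf b)+n-|\mathbf u\oplus\mathbf b|,\qquad\Phi=f(\mathbf u)-W(r)+\mu|\mathbf u'\oplus\mathbf b|.$$

At a node $\mathbf t$ where the words are only partly chosen, define $\Phi(\mathbf t)$ by filling their remaining positions from $\mathbf b$. Give the node the weight $\Phi(\mathbf t0)-\Phi(\mathbf t1)$.

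A correct guess leaves $\Phi$ unchanged. A wrong guess never decreases it, for the following reasons.

- In $\mathbf u$, it lowers $r$ by one, to a value at least $q$. This raises $-W(r)$ by at least $3$, while $f$ changes by at most $1$.
- In $\mathbf u'$, it leads to $r<2n$. Then $-W(r)$ falls by at most $\mu$, while the last term of $\Phi$ rises by $\mu$.

The loss of each guess layer therefore equals the increment of $\Phi$. Together, the guess layers lose

$$f(\mathbf u)-f(\mathbf b)+W(q+n)-W(r)+\mu|\mathbf u'\oplus\mathbf b|.\tag{7}$$

Next come $2n$ count layers, with labels $s_i$ and weights $\beta_i(r-i)$. Let $g=\sum_i\beta_is_i$. If $\mathbf u'\ne\mathbf b$, then $0\le r<2n$, and by (6) these layers lose $W(r)-gr+\sum_ii\beta_is_i$. The loss of the whole round is then

$$\equiv\ -f(\mathbf b)+q^{-1/2}f'(\mathbf b),\qquad\text{where }f'(\mathbf b)=\sqrt q\,\big(\mu|\mathbf u'\oplus\mathbf b|-gr\big).\tag{8}$$

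With the labels fixed, the last formula defines $f'$ at every word $\mathbf b$. Since $0\le r\le2q$,

$$|f'|\le\sqrt q\max\{8n^4/q^2,\ 24n^2/q\}\le3/8.$$

Thus $f'$ is a valid input to the next round.

**All rounds.** Concatenate $R$ rounds, starting from $f=0$. Multiply the weights of round $\rho=0,\dots,R-1$ by $q^{-\rho/2}/(2q)$, give weight zero to unused layers, and let $G_{\mathbf b}$ be the total loss.

On every leaf, (7) is at most $1.01q+2$, and the count layers lose at most $1$. A round thus loses at most $1.5q$ before scaling. Since $q^{-1/2}\le1/64$, we get $0\le G_{\mathbf b}\le1$.

Let $\mathcal S_{\mathbf b}$ consist of $\mathcal Y_{\mathbf b}$ and all leaves with $\mathbf u'=\mathbf b$ in some round. A fixed leaf belongs to it with probability at most $(R+2)2^{-n}\le K2^{-n}$, which gives (F2).

Outside $\mathcal S_{\mathbf b}$, identity (8) telescopes. It leaves a function that does not depend on $\mathbf b$, plus a term of magnitude at most $q^{-R/2}/(4q)$. By (7), the first round alone contributes at least $(q-\mu)/(2q)>0.03$. This proves (F3).

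**Features.** For an initial or final interval $I$ of $\{1,\dots,n\}$, write $\mathbf b_I(\xi)=\sum_{i\in I}b_i\xi^{i-1}$. Let $\mathcal L$ be the real span of the following functions of $\mathbf b$: the constant, the coordinates, and all indicators $[\![\mathbf b_I(\xi)=\zeta]\!]$ with $\xi,\zeta\in\mathbb F_q$. Its dimension is at most $1+n+2(n+1)q^2\le q^3$.

Fix a node, and fill the unfinished guess words from $\mathbf b$. Each Hamming distance above is affine in $\mathbf b$. The term $Z(\mathbf u'\oplus\mathbf b)$ is a sum of the listed indicators, where $I$ is the set of positions already chosen. The root count inside $f(\mathbf u)$ is also such a sum, where $I$ is the set of positions not yet chosen. Hence $r$, $f(\mathbf u)$ and $|\mathbf u'\oplus\mathbf b|$ belong to $\mathcal L$.

Every node weight, as a function of $\mathbf b$, therefore lies in the span of the products of three members of $\mathcal L$. Choose a basis $(\chi_i)$ of this span, with at most $q^9$ elements, and expand the weight at $\mathbf t$ as $\sum_i\phi_{k,i}(\mathbf t)\chi_i(\mathbf b)$. The coefficients $\phi_k(\mathbf t)$ do not depend on $\mathbf b$. Taking them as the features gives (F1). □

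## D. Proof of Theorem 3

We use two published results.

- Suppose that, for every $c>0$, satisfiability of 3-CNF formulas with $\nu$ variables and at most one solution can be decided in randomized time $O(2^{c\nu})$. Then rETH fails (Calabro et al., 2008).
- For every fixed $\kappa>0$, there are binary codes of constant rate that can be constructed, encoded and list-decoded from a fraction $1/2-\kappa$ of errors in polynomial time (Guruswami & Sudan, 2000).

Take a formula with $\nu\ge64$ variables and at most one solution. Take a code for $\nu$-bit messages with $\kappa=1/128$ and length $n=O(\nu)$. Let $K$ be the least integer with $K\ge5n(R(K)+4)$. Then $K=O(n^2)$, and minimality gives $K/R(K)=O(\nu)$.

If the formula has a solution, let $\mathbf b$ be its encoding. Consider the problem $(\mathcal P_{\mathbf b},C_{\mathbf b})$ of Lemmas 2 and 3 with $R(K)+4$ rounds, for which $\delta=1/(16N)$.

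Every revealing vector yields the solution in polynomial time. Indeed, one of its $n$-bit guess words, or the complement of that word, is within distance $(1/2-1/128)n$ of $\mathbf b$. We list-decode all these words and test each candidate against the formula.

We can therefore build a polynomial-size circuit for $C_{\mathbf b}$ without knowing $\mathbf b$. On input $(\mathbf y,\mathbf z)$, the circuit applies this procedure to both vectors. If it finds the solution, it computes $\mathbf b$ and returns the rational number $C_{\mathbf b}(\mathbf y,\mathbf z)$. Otherwise it returns $C^\circ(\mathbf y,\mathbf z)$. For a satisfiable formula this answer is correct, because neither vector is revealing.

Run the supposed algorithm on this circuit, with uniform examples and a time limit, and apply the decoding procedure to its output. Suppose the formula is satisfiable. With real examples, expected regret at most $1/100$ forces a revealing output with probability at least $1-0.01/0.015=1/3$. Replacing them by uniform examples lowers this probability by at most $1/16$. If the formula is unsatisfiable, no candidate passes the test.

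A constant number of repetitions thus decides the formula in time $2^{o(K/R(K))}\mathrm{poly}(\nu)=2^{o(\nu)}$, contradicting rETH. □
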